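# Sharp Convergence Exponents of the Averaged Hybrid Steepest Descent Algorithm for Infinitely Many Half-Spaces

Claude

*Autonomous unpublished manuscript*

We determine how fast the hybrid steepest descent algorithm based on partial weighted averages can converge when its mappings are projections onto countably many half-spaces, whose intersection is a $C^3$ convex body of positive curvature in $\mathbb R^d$. The half-spaces, their order, and their weights may be chosen freely. The rate must hold for almost every anchor for which the constraint is binding. For a constant relaxation parameter and step sizes $\alpha_n=\alpha n^{-a}$, $0<a<1$, the best error bound is $\alpha_n^{2/(d+1)}$, up to a power of $\log\log n$. If every half-space must touch the body, it is $\alpha_n^{1/(d+1)}(\log n)^{-1/2}$, again up to a power of $\log\log n$. Thus allowing constraints that do not touch the feasible set doubles the best exponent.

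## 1. Introduction

Let $\Omega$ be a nonempty closed convex subset of $\mathbb R^d$, $d\ge2$. Let $A,V:\mathbb R^d\to\mathbb R^d$ be such that $I-A$ is $(1-\tau)$-Lipschitzian and $V$ is $l$-Lipschitzian, where $0\le l<\tau\le1$. For each *anchor* $u\in\mathbb R^d$ there is a unique $x^*\in\Omega$ with

$$\langle u+Vx^*-Ax^*,\,x-x^*\rangle\le0,\quad\forall x\in\Omega.\tag{1}$$

When $A=I$ and $V=0$, this point is the projection of $u$ onto $\Omega$. We use the following terms.

(i) $\Omega$ is a *smooth body* if it is compact with nonempty interior, and its support function $h$ is $C^3$ on $\mathbb R^d\setminus\{0\}$ with Hessian of rank $d-1$. Balls and ellipsoids are examples.

(ii) A *representation* of $\Omega$ consists of half-spaces $H_i=\{x:\langle x,\theta_i\rangle\le b_i\}$, $\|\theta_i\|=1$, with $\bigcap_{i\ge1}H_i=\Omega$, together with weights $\omega_i>0$ of sum $1$.

(iii) A representation is *tight* if $b_i=h(\theta_i)$ for all $i$.

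(iv) An anchor is *admissible* if $u\notin(A-V)(\Omega)$, that is, if $u+Vx^*-Ax^*\neq0$.

The iterations of Halpern [1] and Yamada [2] solve problems of this type when $\Omega$ is a fixed point set. For infinitely many nonexpansive mappings $T_i$, He and Sun [3] replaced the $W$-mapping of [4] by

$$L_n=\frac1{s_n}\sum_{i=1}^n\omega_iT_i,\qquad s_n=\sum_{i=1}^n\omega_i.\tag{2}$$

Duan [5] proved strong convergence of a scheme built on $L_n$. With a zero equilibrium bifunction and a constant relaxation parameter, as in the examples of [5], it has the form

$$\bar x_n=\beta x_n+(1-\beta)L_nx_n,\qquad x_{n+1}=\alpha_n(u+Vx_n)+(I-\alpha_nA)\bar x_n.\tag{3}$$

All errors reported in [5] are smaller than $\alpha_n$, but each example there repeats only two distinct mappings. We ask what happens when infinitely many are really needed. *If $T_i$ is the projection onto $H_i$, how fast does (3) converge for the best representation of a smooth body?*

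Recent rate results start from a regularity hypothesis. Barros et al. [6] treat finitely many sets under a Hölder error bound. Sulaver [7] treats countable $W$-mapping systems under a weighted error bound, and obtains matching bounds for coordinate projections. Still [8] estimates the error of exactly solved discretizations of semi-infinite programs. These results do not give lower bounds valid for all representations of a set.

In this paper we show that, for $\alpha_n=\alpha n^{-a}$ with $0<a<1$, the best rates that hold for almost every admissible anchor are

$$\alpha_n^{2/(d+1)}\ \text{ among all representations},\qquad \frac{\alpha_n^{1/(d+1)}}{\sqrt{\log n}}\ \text{ among tight representations},$$

up to powers of $\log\log n$. We also prove lower bounds for $a=1$.

The reason is as follows. A point at height $\rho^2$ above $\Omega$ violates only constraints whose normals lie in a cap of radius about $\rho$, which leads to $\rho^{d+1}\approx\alpha_n$. Any imbalance of the weights in this cap pushes the iterate sideways, by as much as $\rho$. A half-space with slack stops acting before it causes such an imbalance. A tangent half-space acts at all scales. The factor $\sqrt{\log n}$ reflects the square-summability threshold for singular measures, due to Carleson [9] and Kahane [10] and localized by González and Nicolau [11]. Lemma 5 and the last step in the proof of Theorem 8 adapt ideas from that theory, although we use none of its theorems.

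## 2. Preliminaries

From now on $\Omega$ is a smooth body, $T_i$ is the projection onto $H_i$, the starting point $x_1$ is fixed, and

$$0\le\beta<1,\qquad \alpha_n=\alpha n^{-a},\qquad 0<\alpha\le1,\quad 0<a\le1.$$

We put $m=d-1$. We write $B(w,r)$ for a closed ball, $|E|$ for Lebesgue measure, $e_1,\dots,e_d$ for the standard basis, and $c,C$ for positive constants that may change from line to line.

For $y,w\in\mathbb R^m$ define

$$\psi(y)=h(y,1),\quad p(w)=\nabla h(w,1),\quad D(y,w)=\psi(y)-\psi(w)-\langle\nabla\psi(w),y-w\rangle.$$

The Hessian $\psi''$ is positive definite, so $(w,t)\mapsto p(w)+te_d$ is a local diffeomorphism. By homogeneity of $h$,

$$\langle p(w)+te_d,(y,1)\rangle-\psi(y)=t-D(y,w).\tag{4}$$

For a finite measure $\pi$ on $\mathbb R^m$ and $t\ge0$, put

$$f_\pi(w,t)=\frac12\int(t-D(y,w))_+^2\,d\pi(y).$$

This function is convex and $C^1$ in $t$, and $f_\pi(w,t)/t^2$ is nondecreasing in $t$.

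**Lemma 1.** *There is $C_1\ge1$ such that the following hold for $w,z$ in a fixed bounded set and small $t,r>0$.*

(i) *If $D(y,w)\le t$, then $\|y-w\|\le C_1\sqrt t$. Hence $f_\pi(w,t)\le\frac12t^2\pi(B(w,C_1\sqrt t))$.*

(ii) *If $y,w\in B(z,r)$, then $D(y,w)=\frac12\langle\psi''(z)(y-w),y-w\rangle+O(r^3)$ and $\|\nabla_wD(y,w)\|\le Cr$.*

(iii) *If $M$ is fixed and $B=B(w,M\sqrt t)$, then $t^2\pi(B)\le C_M\max_Bf_\pi(\cdot,t)$.*

*Proof.* Parts (i) and (ii) follow from Taylor's formula and the convexity of $D(\cdot,w)$. For (iii), cover $B$ by boundedly many balls, with centres $w'\in B$, on which $D(\cdot,w')\le t/2$. $\square$

**Lemma 2** (see [12, Chapter 7]). *A finite, purely atomic measure $\pi$ on $\mathbb R^m$, or on the unit sphere of $\mathbb R^d$, satisfies $\pi(B(\xi,r))=o(r^m)$ as $r\to0$ for almost every $\xi$.*

Define

$$f_n(x)=\frac12\sum_{i\le n}\omega_i(\langle x,\theta_i\rangle-b_i)_+^2,\qquad\kappa_n=\frac{\alpha_ns_n}{1-\beta},$$

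so that $\nabla f_n=s_n(I-L_n)$.

**Lemma 3.** *The map $v\mapsto u=v+(A-V)(\nabla h(v))$ sends $\mathbb R^d\setminus\{0\}$ onto the admissible anchors and sends null sets to null sets. For this anchor, $x^*=\nabla h(v)$. The map $\Phi_n:x_n\mapsto x_{n+1}$ is $(1-(\tau-l)\alpha_n)$-Lipschitzian, and*

$$\Phi_nx=x+\alpha_n\big(v-\kappa_n^{-1}\nabla f_n(x)+r_n(x)\big),\qquad\|r_n(x)\|\le3\|x-x^*\|.\tag{5}$$

*Proof.* Inequality (1) says that $v=u+Vx^*-Ax^*$ is an outer normal at $x^*$. For $v\ne0$ this means $x^*=\nabla h(v)$. The map $v\mapsto u$ is locally Lipschitzian, so it preserves null sets. The Lipschitz bound for $\Phi_n$ follows from $I-\alpha_nA=(1-\alpha_n)I+\alpha_n(I-A)$.

Finally, put $\bar x=\beta x+(1-\beta)L_nx$. Then (5) holds with $r_n(x)=Vx-Vx^*-(A\bar x-Ax^*)$, since $A$ is $2$-Lipschitzian and $\|\bar x-x^*\|\le\|x-x^*\|$. $\square$

It therefore suffices to prove our statements for almost every $v$.

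**Lemma 4.** *Let $a<1$, let $v=\lambda(\xi,1)$ with $\lambda>0$, and let $\kappa_n$ be eventually nonincreasing. Let $\varepsilon_n\to0$ be a product of powers of $n$, $\log n$, and $\log\log n$. Suppose that, for large $n$, there are points $z_n=p(\xi)+t_ne_d$, $t_n>0$, with*

$$\partial_df_n(z_n)=\lambda\kappa_n,\qquad t_n+\|v-\kappa_n^{-1}\nabla f_n(z_n)\|=O(\varepsilon_n).$$

*Then $\|x_n-x^*\|=O(\varepsilon_n)$.*

*Proof.* For $t>0$, the point $p(\xi)+te_d$ can violate $H_i$ only if $\langle\theta_i,e_d\rangle>0$. So $\partial_df_n(p(\xi)+te_d)$ is nondecreasing in $n$, and strictly increasing in $t$ where it is positive. Hence $t_n$ is eventually nonincreasing. By Lemma 3, $d_n=\|x_n-z_n\|$ satisfies

$$d_{n+1}\le(1-c\alpha_n)d_n+C\alpha_n\varepsilon_n+t_n-t_{n+1}.$$

Iterating from a large index $k$ gives

$$d_n\le d_k\exp\Big(-c\sum_{j=k}^{n-1}\alpha_j\Big)+C\max_{k\le j\le n}\varepsilon_j+t_k.$$

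A fixed $k$ shows that $d_n$ is bounded. The choice $k=\lceil n/2\rceil$ then proves the claim. $\square$

The next lemma gives a density with small support that is nearly balanced at every scale.

**Lemma 5.** *Let $0\le k<k'$ be integers, $K=k'-k$, and $4K^{-1/2}\le\varepsilon\le1$. There is a Borel function $g:\mathbb R^m\to[0,1]$, depending only on the first coordinate and of period $2^{-k}$, with the following properties. The constants depend only on $m$.*

(i) *The mean of $g$ is at least $c\varepsilon$. The $2^{-k'-1}$-neighbourhood of $\{g>0\}$ occupies a fraction at most $C\varepsilon$ of each period.*

(ii) *If $\phi$ is $\Lambda$-Lipschitzian, is supported in a cube of side $r$, and has integral zero, then*

$$\Big|\int g\phi\Big|\le C\frac{\log K}{\varepsilon\sqrt K}\,\Lambda r^{m+1}.$$

*Proof.* Let $s$ denote the first coordinate. Put

$$S(s)=\sum_{j=k+1}^{k'}\operatorname{sgn}\cos(2^j\pi s),\qquad g=\Big(1-\frac{|S|}{\varepsilon\sqrt K}\Big)_+,$$

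except that $g=0$ on the grid $2^{-k'-1}\mathbb Z$. The summands are products of two consecutive Rademacher functions, so they are independent symmetric signs on $[0,1]$. They are also constant between grid points. Part (i) now follows from Stirling's estimate for the binomial distribution.

For every integer $i$, we have $|S(s+2^{-i})-S(s)|\le4$ almost everywhere. Indeed, the terms with $j>i$ are unchanged. The terms with $j<i$ jump on pairwise disjoint subsets of $2^{-i}\mathbb Z$, so at most one of them changes. Only the term $j=i$ remains.

Choose $2^{-i}\in[r/K,2r/K)$ and cover the support of $\phi$ by grid cubes of side $2^{-i}$. The first coordinates of two such cubes differ by $q2^{-i}$ with $|q|\le K+2$. Expanding $q$ in binary shows that the averages of $g$ on these cubes differ by at most $C\log K/(\varepsilon\sqrt K)$. Replacing $\phi$ by its averages on the cubes preserves $\int\phi=0$ and changes $\int g\phi$ by at most $C\Lambda r^{m+1}/K$. Since $\|\phi\|_{L^1}\le C\Lambda r^{m+1}$, part (ii) follows. $\square$

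**Lemma 6** (Bernstein's inequality; see [13]). *Let $X_1,\dots,X_N$ be independent, with $|X_i|\le1$ and $\sum\mathbb EX_i^2\le W$. Then, for $0<s\le W$,*

$$\mathbb P\Big(\Big|\sum(X_i-\mathbb EX_i)\Big|>s\Big)\le2e^{-s^2/(4W)}.$$

## 3. Main Results

We prove the two lower bounds first, and then construct representations that nearly attain them.

**Theorem 7.** *For every representation of a smooth body, every $0<a\le1$, and almost every admissible anchor,*

$$\limsup_{n\to\infty}\ \alpha_n^{-2/(d+1)}\|x_n-x^*\|=\infty.$$

*Proof.* Let $\mu=\sum\omega_i\delta_{\theta_i}$, and let $\theta=v/\|v\|$ satisfy the conclusion of Lemma 2. Smoothness gives $h(\theta')-\langle x^*,\theta'\rangle\ge c\|\theta'-\theta\|^2$ for all unit vectors $\theta'$. So if $e=\|x-x^*\|$ and $x\notin H_i$, then $\|\theta_i-\theta\|\le C\sqrt e$. Also $\|x-T_ix\|\le2e$. Therefore, as $e\to0$,

$$\|x-L_nx\|\le2\omega_1^{-1}e\,\mu(B(\theta,C\sqrt e))=o(e^{(d+1)/2}).\tag{6}$$

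If $\|x_n-x^*\|=O(\alpha_n^{2/(d+1)})$, then (5) and (6) give $x_{n+1}-x_n=\alpha_n(v+o(1))$. Since $v\ne0$ and $\sum\alpha_n=\infty$, this contradicts the boundedness of $\{x_n\}$. $\square$

**Theorem 8.** *Let $b=1/2$ if $0<a<1$, and $b=3/2$ if $a=1$. For every tight representation of a smooth body and almost every admissible anchor,*

$$\limsup_{n\to\infty}\ \alpha_n^{-1/(d+1)}(\log n)^{b}\,\|x_n-x^*\|=\infty.$$

*Proof.* Put $\varepsilon_n=\alpha_n^{1/(d+1)}(\log n)^{-b}$, and suppose that the assertion fails. Reflect the last coordinate if necessary. By Fubini's theorem, there are $\lambda>0$ and a compact set $E_0\subset\mathbb R^m$ of positive measure such that the orbits corresponding to $v=\lambda(\xi,1)$ satisfy

$$\|x_n-p(\xi)\|\le C\varepsilon_n,\qquad n\ge2,\ \xi\in E_0.\tag{7}$$

When the last coordinate $\theta_{i,d}$ is positive, write $\theta_i=\theta_{i,d}(\zeta_i,1)$. For $n\le\infty$, let $\mu_n=\sum\omega_i\theta_{i,d}^2\delta_{\zeta_i}$, where the sum runs over such $i\le n$. By tightness and (4),

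$$f_n(p(w)+te_d)=f_{\mu_n}(w,t),\qquad t\ge0.$$

Put $\eta(w)=\operatorname{dist}(w,E_0)$. Lemma 2, the Lebesgue density theorem, and Egorov's theorem give a compact set $E\subset E_0$, $|E|>0$, such that

$$\mu_\infty(B(\xi,r))=o(r^m),\qquad\max_{B(\xi,r)}\eta=o(r),\qquad\text{uniformly for }\xi\in E.\tag{8}$$

Steps 1–3 show that the density of the weights seen by the algorithm is nearly constant on small balls. Steps 4–6 show that this is incompatible with (8).

*Step 1. Construct a function $Q$ that records the weights seen at height $t$.*

For $\nu>0$, let $n(\nu)$ be the largest $n$ with $\lambda\kappa_n\ge\nu$. If there is none, put $n(\nu)=0$, with $f_0=0$ and $\mu_0=0$. Write $f^\nu=f_{n(\nu)}$, $\mu^\nu=\mu_{n(\nu)}$, and $f^\nu(w,t)=f^\nu(p(w)+te_d)$. These are nonincreasing in $\nu$. For $t>0$ define

$$G(w,\nu)=\sup_{s\ge0}\Big(s-\frac{f^\nu(w,s)}\nu\Big),\qquad Q(w,t)=\sup_{\nu>0}\ \nu\big(t-G(w,\nu)\big).$$

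The function $Q$ is convex and nondecreasing in $t$. It is Borel in $w$, because $G$ is monotone in $\nu$ and rational $\nu$ suffice. We need four further properties.

(a) $Q\le f_{\mu_\infty}$, and $Q(\cdot,t)$ has a positive lower bound on each compact set.

(b) If $Q(w,t)>\nu t$, then $Q(w,t)\le f^\nu(w,t)$.

(c) If $Q(w,2t)<\nu t$, then $f^\nu(w,t)\le Q(w,t)$.

(d) If $T$ is finite and $0\le T\le G(w,\nu)$, then $s-f^\nu(w,s)/\nu=T$ for some $s\in[0,2T]$.

Taking $s=0$ and $s=t$ gives $\nu'(t-G(w,\nu'))\le\min\{\nu't,f^{\nu'}(w,t)\}$ for every $\nu'$. This proves (b) and the upper bound in (a). For $w$ in a compact set, the points $p(w)+\frac t2e_d$ form a compact set disjoint from $\Omega$, so some $f_n$ has a positive minimum there. Hence $G(w,\nu)\le t/2$ for one small $\nu$ and all such $w$. This completes (a).

In (c) we have $G(w,\nu)>t$, so $\nu'=\partial_tf^\nu(w,t)<\nu$. If $\nu'=0$, then $f^\nu(w,t)=0$. Otherwise $f^{\nu'}\ge f^\nu$ gives

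$$Q(w,t)\ge\inf_{s\ge0}\big(f^\nu(w,s)+\nu'(t-s)\big)=f^\nu(w,t).$$

If (d) failed, then $T>0$, and $F=f^\nu(w,\cdot)/\nu$ would satisfy $s-F(s)<T$ on $[0,2T]$. In particular $F(2T)>T$. For $s\ge2T$ we would get

$$s-F(s)\le s-\frac{s^2F(2T)}{4T^2}\le\frac{T^2}{F(2T)}<T,$$

contrary to $T\le G(w,\nu)$.

*Step 2. Compare the values of $Q$ at nearby points.*

Fix $\delta\in(0,1)$, to be chosen in Step 6, and put $\sigma=\delta(\log1/\rho)^{-1/2}$. Fix $M\ge1$, and let

$$w,w'\in B(\xi_0,M\rho)\ \text{ for some }\xi_0\in E,\qquad\rho^2/M\le t\le M\rho^2.\tag{9}$$

Put

$$\Delta=\Delta(w,w')=\sigma+\frac1\rho\Big(\eta(w)+\eta(w')+\int_0^1\eta((1-s)w+sw')\,ds\Big).$$

By (8), $\Delta\to0$ uniformly as $\rho\to0$. All estimates below hold for sufficiently small $\rho$. The threshold for $\rho$ may depend on $\delta$, but *the constants do not*. We claim that

$$Q(w',t+C\rho^2\Delta)\ge(1-C\sigma)Q(w,t).\tag{10}$$

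Only those $\nu$ with $G(w,\nu)<t$ contribute to $Q(w,t)$. They satisfy $\nu t<f^\nu(w,2t)$, so Lemma 1(i) and (8) give $\nu=o(\rho^{d+1})$ uniformly. Put $\bar G=\min\{G,2M\rho^2\}$.

We first prove an estimate for one short move. Let $\nu=o(\rho^{d+1})$, $\nu'=\nu/(1+\sigma^2)$, $\xi\in E_0$, and $\|y-\xi\|\le1$. Then there is $y^+\in B(\xi,\sigma\rho)$ with

$$\bar G(y^+,\nu)\ge\bar G(y,\nu')-C(\sigma\rho+\|y-\xi\|)^2.\tag{11}$$

To see this, let $n=n(\nu)$, $J=\{j:n<j\le(1+\sigma^2)n\}$, and $\Sigma=\sum_{j\in J}\alpha_j$. Since $\nu\asymp n^{-a}$, we have

$$n\ge1/\rho,\qquad\varepsilon_n=o\big(\rho(\log1/\rho)^{-b}\big),\qquad\Sigma\ge c\sigma^2n^{1-a}.$$

For both values of $b$, it follows that

$$\varepsilon_n(1+1/\Sigma)=o(\sigma\rho).\tag{12}$$

As $s_j$ increases, $\nu'\le\lambda\kappa_j<\nu$ for $j\in J$. Consequently,

$$f^\nu/\nu\le f_j/(\lambda\kappa_j)\le f^{\nu'}/\nu',\qquad j\in J.\tag{13}$$

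Consider the orbit for $v=\lambda(\xi,1)$. The convex function $\phi_j=\alpha_jf_j/\kappa_j$ has the $1$-Lipschitzian gradient $(1-\beta)(I-L_j)$. The usual estimate for a gradient step and (5) give, for every $x$,

$$\begin{aligned}\phi_j(x_{j+1})-\phi_j(x)&\le\langle\nabla\phi_j(x_j),x_{j+1}-x\rangle+\tfrac12\|x_{j+1}-x_j\|^2\\&=\alpha_j\langle v+r_j(x_j),x_{j+1}-x\rangle+\tfrac12\big(\|x_j-x\|^2-\|x_{j+1}-x\|^2\big).\end{aligned}$$

Put $\Gamma(x,\nu)=\langle x,(\xi,1)\rangle-\psi(\xi)-f^\nu(x)/\nu$. Summing over $J$ and using (7) and (13), we obtain

$$\sum_{j\in J}\alpha_j\big(\Gamma(x,\nu')-\Gamma(x_{j+1},\nu)\big)\le C(\Sigma+1)\varepsilon_n\big(\varepsilon_n+\|x-p(\xi)\|\big).$$

By (12), some $j\in J$ satisfies

$$\Gamma(x_{j+1},\nu)\ge\Gamma(x,\nu')-\sigma\rho\big(\sigma\rho+\|x-p(\xi)\|\big).$$

By (d) and (4), we may take $x=p(y)+se_d$ with $0\le s\le4M\rho^2$ and $\Gamma(x,\nu')=\bar G(y,\nu')-D(\xi,y)$. Then $\|x-p(\xi)\|\le C\|y-\xi\|+\sigma\rho$. By (7) and (12), we can write $x_{j+1}=p(y^+)+s^+e_d$ with $y^+\in B(\xi,\sigma\rho)$. Identity (4) gives $\Gamma(x_{j+1},\nu)\le G(y^+,\nu)$; when $s^+<0$, the left side is negative. This proves (11).

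Now fix $\nu$ with $G(w,\nu)<t$. Walk along the segment from $w_0=w'$ to $w_L=w$ in steps of length $\ell_i=\sigma\rho+\eta(w_i)/2$, the last step possibly being shorter. Then $L\le C/\sigma$. At every point of the $i$th step, $\ell_i\le2\sigma\rho+\eta$ and $\eta\le3\ell_i$. Integrating over the full steps, and estimating the last one at $w$, gives

$$\sum_{i<L}\ell_i^2\le C\rho^2\Delta.$$

Let $\xi_i\in E_0$ be a point nearest to $w_i$, and let $\nu_i=\nu(1+\sigma^2)^{i-L}$. Starting from $y_0=w'$, apply (11) with $(y_i,\xi_{i+1},\nu_{i+1})$ in place of $(y,\xi,\nu)$ to obtain $y_{i+1}$. Since $\|y_i-\xi_{i+1}\|\le6\ell_i$, we get

$$\bar G(y_L,\nu)\ge\bar G(w',\nu_0)-C\rho^2\Delta,\qquad\|y_L-w\|\le\rho\Delta.$$

It remains to pass from $y_L$ to $w$. Take $s\le4M\rho^2$ from (d) for $T=\bar G(y_L,\nu)$, and put $s'=s-C\rho^2\Delta$ with $C$ large. If $s'>0$, Lemma 1(i) and (ii) give $f^\nu(w,s')\le f^\nu(y_L,s)$. If $s'\le0$, then $T\le C\rho^2\Delta$. In both cases $G(w,\nu)\ge T-C\rho^2\Delta$. Thus

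$$\bar G(w',\nu_0)\le G(w,\nu)+C\rho^2\Delta<2M\rho^2,$$

so the bar may be dropped. Since $\nu_0\ge(1-C\sigma)\nu$, inequality (10) follows.

*Step 3. Show that, in the range (9),*

$$Q(w,2t)\le C_2Q(w,t),\qquad|\log Q(w,t)-\log Q(w',t)|\le C\Delta,\tag{14}$$

*where $C_2$ does not depend on $M$.*

Let $\nu=Q(w,2t)/(4t)$. By (b), $f^\nu(w,2t)\ge Q(w,2t)$. Lemma 1(i) and (iii) give a point $y\in B(w,C_1\sqrt{2t})$ with $f^\nu(y,t/4)\ge cQ(w,2t)$, where $c$ is independent of $M$. By (c),

$$Q(y,t/2)\ge\min\{\nu t/4,\ f^\nu(y,t/4)\}\ge cQ(w,2t).$$

Inequality (10), with a larger $M$, gives $Q(w,t)\ge\frac12Q(y,t/2)$. This proves the first part of (14). By convexity, $Q(w',(1+s)t)\le(1+C_2s)Q(w',t)$ for $0\le s\le1$. Together with (10) and the symmetry of $\Delta$, this proves the second part.

*Step 4. Compare consecutive scales.*

Fix $R\ge2$ with $R^{m+2}\ge32C_2$. Put

$$\rho_k=R^{-k},\quad t_k=\rho_k^2,\quad q_k=\rho_k^{-m-4}Q(\cdot,t_k),\quad F_k^\pi=\rho_k^{-m-4}f_\pi(\cdot,t_k).$$

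Let $Y,Y_1,Y_2,\dots$ be independent random vectors in $\mathbb R^m$ with density proportional to $(1-\|y\|^2/2)_+^2$. Put $Z=\sum_{j\ge1}R^{-j}Y_j$. Then $Z$ has a bounded density, and $(Y+Z)/R$ has the same law as $Z$. With $S_z=\psi''(z)^{-1/2}$, define

$$\mathcal A_kg(z)=\mathbb E\,g(z+\rho_kS_zY),\qquad\mathcal B_kg(z)=\mathbb E\,g(z+\rho_kS_zZ).$$

We may assume that $C_1$ was chosen with $\sqrt2\|S_z\|\le C_1$. Both operators then average over $B(z,C_1\rho_k)$.

In the rest of the proof, $k$ is large, $\operatorname{dist}(z,E)\le3C_1\rho_k$, and $B=B(z,2C_1\rho_k)$. We use Step 3 with $\rho=\rho_k$ and one sufficiently large fixed $M$. In particular, each of $q_k$ and $q_{k+1}$ varies by at most a factor $2$ on $B(z,3C_1\rho_k)$.

For every finite measure $\pi$,

$$|\mathcal B_kF_k^\pi(z)-\mathcal A_k\mathcal B_{k+1}F_{k+1}^\pi(z)|\le C\rho_k^{1-m}\pi(B)\le C\rho_k\max_BF_{k+1}^\pi.\tag{15}$$

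Indeed, replace $D$ by its quadratic approximation at $z$, and replace every $S_w$ by $S_z$. The second replacement moves evaluation points by $O(\rho_k^2)$. By Lemma 1, the total change is at most $C\rho_k^{1-m}\pi(B)$. The two terms become the same multiple of the convolutions of $\pi$ with the densities of

$$\rho_kS_z(Y+Z)\qquad\text{and}\qquad\rho_kS_z\big(Y'+(Y+Z)/R\big),$$

where $Y'$ is an independent copy of $Y$. These densities agree. The last inequality in (15) is Lemma 1(iii).

Put $\tilde q_k=\mathcal B_kq_k$. We claim that

$$\tilde q_k(z)\le\mathcal A_k\tilde q_{k+1}(z)+C\rho_kq_{k+1}(z).\tag{16}$$

If $q_{k+1}(z)\ge4q_k(z)$, this follows from the factor-$2$ bound. Otherwise let $\nu=Q(z,t_k)/(4t_k)$. For $w\in B$ we have $Q(w,t_k)>\nu t_k$ and

$$Q(w,2t_{k+1})\le2C_2Q(z,t_{k+1})<32C_2R^{-m-2}\nu t_{k+1}\le\nu t_{k+1}.$$

By (b) and (c), the measure $\pi=\mu^\nu$ satisfies $q_k\le F_k^\pi$ and $F_{k+1}^\pi\le q_{k+1}$ on $B$. Now (15) gives (16).

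*Step 5. Mark some of the weight present at a given scale.*

Let $K$ be large, and let $X$ be a maximal $\rho_K$-separated subset of $E$. For $\xi\in X$, put $\nu_\xi=Q(\xi,t_K)/(2t_K)$. By (b) and Lemma 1(i), there is a measure $\pi_\xi\le\mu^{\nu_\xi}$ on $B(\xi,C_1\rho_K)$ of total mass

$$4\nu_\xi/t_K=2\rho_K^mq_K(\xi).$$

Let $\pi=\sum_{\xi\in X}\pi_\xi$ and $\varphi_k=\mathcal B_kF_k^\pi$. For $k\ge K$ we have $f_{\pi_\xi}(w,t_k)\le2\nu_\xi t_k$. Either (c) applies with $\nu=\nu_\xi$, or $\nu_\xi t_k\le Q(w,2t_k)$. In both cases $f_{\pi_\xi}(w,t_k)\le2Q(w,2t_k)$. Only boundedly many $\xi$ contribute at each $w$. Hence (14) gives a constant $C_3\ge1$ with

$$F_k^\pi(w)\le C_3q_k(w)\qquad\text{if }k\ge K\text{ and }\operatorname{dist}(w,E)\le6C_1R\rho_k.\tag{17}$$

From (15) we then obtain

$$\varphi_k(z)\le\mathcal A_k\varphi_{k+1}(z)+C\rho_kq_{k+1}(z).\tag{18}$$

Let $\chi_k$ equal $1$ where $\operatorname{dist}(\cdot,E)\le2C_1\rho_k$, vanish where this distance is at least $3C_1\rho_k$, and be affine in the distance in between. Since $Z$ lies in every neighbourhood of $0$ with positive probability, $\varphi_K(z)\ge c\rho_K^{-m}\pi(B(z,c\rho_K))$. Also $\tilde q_K\le2q_K(\xi)$ on $B(\xi,2C_1\rho_K)$. Therefore

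$$\int\chi_K\frac{\varphi_K}{\tilde q_K}\ge c\sum_{\xi\in X}\rho_K^m\ge c|E|.\tag{19}$$

By (a) and repeated use of the first part of (14), $\min_X\nu_\xi$ is at least a fixed power of $\rho_K$. Since $n(\nu)\le C\nu^{-1/a}$, there is an integer $N\ge2$, independent of $\delta$ and $K$, such that $\pi$ has at most $\rho_K^{1-N}$ atoms for large $K$. Here we use the fact that $L_n$ contains only $n$ mappings. It follows that

$$|\{\chi_{NK}\varphi_{NK}\ne0\}|\le C\rho_K^{1-N}\rho_{NK}^m\le C\rho_K.\tag{20}$$

*Step 6. Derive a contradiction.*

On the cone $\{q>0,\ 0\le\varphi\le C_3q\}$, define

$$\Theta(q,\varphi)=\log q+\frac{\varphi^2}{4C_3^2q^2}.$$

Both partial derivatives lie in $[0,C/q]$, and $\Theta(sq,s\varphi)=\log s+\Theta(q,\varphi)$. On the part of the cone where $1/2\le q\le2$, the second derivatives are bounded and $\partial_\varphi^2\Theta\ge c$. So $\Theta+Cq^2$ is convex there for large $C$.

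Put $\Theta_k=\Theta(\tilde q_k,\varphi_k)$ for $k\ge K$. Then (16)–(18) and Jensen's inequality give

$$\Theta_k(z)\le\mathcal A_k\Theta_{k+1}(z)+C\rho_k+C\,\frac{\mathcal A_k(\tilde q_{k+1}^2)(z)-(\mathcal A_k\tilde q_{k+1}(z))^2}{q_{k+1}(z)^2}.$$

The kernel of $\mathcal A_k\mathcal B_{k+1}$ at $z$ is supported in $B$ and bounded by $C\rho_k^{-m}$. By Jensen's inequality and (14), the last fraction is at most $C$ times the mean of $\Delta^2$ over $B\times B$. We have $\eta\le\rho_k$ on $B$. Moreover, if $w,w'$ are independent and uniform on $B$, then $(1-s)w+sw'$ has density at most $2^m/|B|$. Hence

$$\Theta_k(z)\le\mathcal A_k\Theta_{k+1}(z)+C\Big(\frac{\delta^2}k+\rho_k+\rho_k^{-m-1}\int_B\eta\Big).\tag{21}$$

Multiply (21) by $\chi_k$ and integrate. The last term contributes at most $C\rho_k^{-1}\int_{\{\eta\le\rho_k\}}\eta$. The sum of these contributions over $k$ is at most $C|\{\eta\le1\}|<\infty$.

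Let $a_k(z,w)$ be the kernel of $\mathcal A_k$. It satisfies $a_k\le C\rho_k^{-m}$ and $|a_k(z,w)-a_k(w,z)|\le C\rho_k^{1-m}$. By symmetrization, $\int\chi_k(\mathcal A_k\Theta_{k+1}-\Theta_{k+1})$ equals

$$\frac12\iint\big(\chi_k(z)a_k(z,w)-\chi_k(w)a_k(w,z)\big)\big(\Theta_{k+1}(w)-\Theta_{k+1}(z)\big)\,dw\,dz.$$

The second factor is bounded on the support of the first. So this expression is at most

$$C\rho_k\big(1+\|\nabla\chi_k\|_{L^1}\big)\le C\rho_k+C\,|\{2C_1\rho_k<\operatorname{dist}(\cdot,E)<3C_1\rho_k\}|.$$

These bounds are also summable, because the sets are disjoint.

By (a) and (8), $\tilde q_k$ and $\tilde q_{k+1}$ tend to zero uniformly on the support of $\chi_k$. In particular $\Theta_{k+1}\le0$ there. Since $\chi_{k+1}\le\chi_k$, we conclude that

$$\int\chi_k\Theta_k\le\int\chi_{k+1}\Theta_{k+1}+\frac{C\delta^2}k+\gamma_k,\qquad k\ge K,\tag{22}$$

where $\{\gamma_k\}$ is a summable sequence independent of $K$.

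The numbers $I_k=\int\chi_k\log\tilde q_k$ are finite, eventually negative, and independent of $K$. By (19), the Cauchy–Schwarz inequality, and (20),

$$\int\chi_K\Theta_K\ge I_K+c_0,\qquad\int\chi_{NK}\Theta_{NK}\le I_{NK}+C\rho_K,$$

with $c_0>0$ independent of $\delta$ and $K$. Summing (22) over $K\le k<NK$ yields

$$I_{NK}\ge I_K+c_0-CN\delta^2-o(1)\qquad(K\to\infty).$$

Choose $\delta$ with $CN\delta^2<c_0/4$. Then $I_{NK}\ge I_K+c_0/2$ for all large $K$. Thus $I_{N^jK}\to+\infty$ as $j\to\infty$, which is a contradiction. $\square$

**Theorem 9.** *Let $\Omega$ be a smooth body and $0<a<1$.*

(i) *There is a representation such that, for almost every admissible anchor,*

$$\|x_n-x^*\|=O\big(\alpha_n^{2/(d+1)}(\log\log n)^{d+13}\big).$$

(ii) *There is a tight representation such that, for almost every admissible anchor,*

$$\|x_n-x^*\|=O\big(\alpha_n^{1/(d+1)}(\log n)^{-1/2}(\log\log n)^{d+13}\big).$$

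*The representations depend only on $\Omega$ and $a$. The implied constants may depend on all the data, including the anchor.*

*Proof.* One random construction covers both parts.

*Step 1. Choose the half-spaces and weights.*

Take $\gamma>1$ and $a\gamma<a_1<a_2<a_3<1$. Put

$$N_j=\lceil2^{\gamma^j}\rceil,\quad k_j=\Big\lfloor\frac{a_1\gamma^j}{d+1}\Big\rfloor,\quad k_j'=\Big\lfloor\frac{a_2\gamma^j}{d+1}\Big\rfloor,\quad\underline t_j=N_j^{-2a_3/(d+1)}.$$

We use only $j$ so large that $2N_j\le N_{j+1}$ and Lemma 5 applies to $(k,k',\varepsilon)=(k_j,k_j',j^{-2})$. For (i), let $g_j=1$ and $\delta_j=\underline t_j$. For (ii), let $g_j$ be the function given by that lemma, and let $\delta_j=0$.

Block $j$ consists of the indices $N_j<i\le2N_j$. For each such $i$, choose a uniform point $\zeta_i\in[-j,j]^m$ and a uniform sign, all choices being independent. Put

$$H_i=\{x:\langle x,(\zeta_i,\pm1)\rangle\le h(\zeta_i,\pm1)+\delta_j\},\qquad\omega_i=\frac{g_j(\zeta_i)(1+\|\zeta_i\|^2)}{j^4N_j}.$$

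If this weight is zero, or if $i$ belongs to no block, take instead $H_i=\{x:\langle x,e_1\rangle\le h(e_1)\}$ and $\omega_i=2^{-i}$.

The weights are summable. Normalizing them changes neither $L_n$ nor $f_n/\kappa_n$, so we leave them unnormalized. Since $\omega_i=o(1/i)$, the sequence $\kappa_n$ is eventually decreasing.

*Step 2. Estimate the contribution of each block.*

Fix $\xi\in\mathbb R^m$. By (4), for $t>0$,

$$\nabla f_n(p(\xi)+te_d)=P_n(t)(\xi,1)+(R_n(t),0),\tag{23}$$

where $(P_n,R_n)=\sum_j(P_{n,j},R_{n,j})$ and

$$(P_{n,j},R_{n,j})(t)=\frac1{j^4N_j}\sum_i g_j(\zeta_i)\big(t-\delta_j-D(\zeta_i,\xi)\big)_+(1,\zeta_i-\xi).$$

The last sum runs over the indices $i\le n$ of block $j$ that have the plus sign. Let $t_0$ be a small constant. For $t\le t_0$ and large $j$,

$$\mathbb E(P_{n,j},R_{n,j})(t)=\frac{\vartheta}{2j^4(2j)^m}\int g_j(y)\big(t-\delta_j-D(y,\xi)\big)_+(1,y-\xi)\,dy,\tag{24}$$

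where $\vartheta$ is the fraction of the block with $i\le n$. We claim that, almost surely, for all large $j$, all $n$, and all $t\in[\underline t_j,t_0]$,

$$|P_{n,j}-\mathbb EP_{n,j}|\le t^{(d+2)/2},\qquad\|R_{n,j}-\mathbb ER_{n,j}\|\le t^{(d+3)/2}.\tag{25}$$

The summands are bounded by $t/N_j$ and $C_1t^{3/2}/N_j$, respectively, and each is nonzero with probability at most $Ct^{m/2}$. Rescale them and apply Lemma 6 to each coordinate, with $W=CN_jt^{m/2}$ and $s=cN_jt^{(m+1)/2}$. For fixed $n$ and $t$, a deviation exceeds half its bound in (25) with probability at most

$$C\exp(-cN_jt^{(d+1)/2})\le C\exp(-cN_j^{1-a_3}).$$

There are $N_j$ partial sums. The functions are uniformly Lipschitzian in $t$, so it suffices to consider a grid of mesh $N_j^{-2}$. The Borel–Cantelli lemma proves (25).

Next, for almost every $\xi$ and all large $j$, block $j$ contributes nothing when $t\le\underline t_j$. In case (i), this holds because $\delta_j=\underline t_j$. In case (ii), Lemma 5(i) and the Borel–Cantelli lemma show that, for almost every $\xi$, the function $g_j$ eventually vanishes within distance $2^{-k_j'-1}$ of $\xi$. This distance exceeds $C_1\sqrt{\underline t_j}$ for large $j$. Finally, almost surely no $\zeta_i$ equals $\xi$, so each fixed block contributes nothing for small $t$.

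By Fubini's theorem, we can fix one realization for which all these statements, and their analogues for the directions $(\xi,-1)$, hold for almost every $\xi$.

*Step 3. Verify the hypotheses of Lemma 4.*

Take such a $\xi$ and any $\lambda>0$, and let $v=\lambda(\xi,1)$. For large $n$, define $j$ by $2N_j\le n<2N_{j+1}$, so that $j\asymp\log\log n$. Put

$$\bar t_n=(j^{m+7}\alpha_n)^{2/(d+1)}.$$

Since $a\gamma<a_1<a_3$, we have $\sqrt{\bar t_n}/2^{-k_j}\to\infty$ and $\bar t_n/\underline t_j\to\infty$. Block $j$ is complete at time $n$. Hence (24), (25), and Lemma 5(i) give

$$P_n(\bar t_n)\ge cj^{-m-6}\bar t_n^{(d+1)/2}-\bar t_n^{(d+2)/2}\ge cj\alpha_n>\lambda\kappa_n.$$

So $P_n(t_n)=\lambda\kappa_n$ for some $t_n\in(0,\bar t_n)$.

If block $j'$ contributes at $t=t_n$, then $j'\le j+1$ and $\underline t_{j'}<t_n\le\bar t_n$. This implies $k'_{j'}-k_{j'}\asymp\log n$. By (24), (25), and Lemma 1(ii),

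$$\|R_{n,j'}(t_n)\|\le Ct_n^{(d+3)/2}+\Big\|\int g_{j'}\phi\Big\|,$$

where

$$\phi(y)=\big(t_n-\delta_{j'}-\tfrac12\langle\psi''(\xi)(y-\xi),y-\xi\rangle\big)_+(y-\xi).$$

This function is odd about $\xi$, is $Ct_n$-Lipschitzian, and is supported in $B(\xi,C\sqrt{t_n})$. In case (i), the integral vanishes. In case (ii), Lemma 5(ii) bounds it by $Cj^3(\log n)^{-1/2}t_n^{(d+2)/2}$. Summing over $j'$, we find

$$t_n+\frac{\|R_n(t_n)\|}{\kappa_n}\le\begin{cases}Cj^{m+8}\,\bar t_n&\text{in case (i)},\\[2pt] Cj^{m+11}(\bar t_n/\log n)^{1/2}&\text{in case (ii)}.\end{cases}\tag{26}$$

After substituting $\bar t_n$, the total power of $j$ is at most $d+13$ in each case. The same argument applies to $v=\lambda(\xi,-1)$.

It remains to check that $\Omega'=\bigcap H_i$ equals $\Omega$. Clearly $\Omega\subset\Omega'$. Since $P_n(t_n)>0$ and $t_n\to0$, the point $p(\xi)$ lies on $\partial\Omega'$. Such points, for the two signs, are dense in $\partial\Omega$. Thus $\partial\Omega\subset\partial\Omega'$, and convexity gives $\Omega'=\Omega$. Now (23), (26), and Lemma 4 prove both assertions. $\square$

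Theorems 7–9 decide every rate of power–logarithmic form.

**Corollary 10.** *Let $\Omega$ be a smooth body, $0<a<1$, $r>0$, and $b\in\mathbb R$. Consider the property that $\|x_n-x^*\|=O(\alpha_n^r(\log n)^{-b})$ for almost every admissible anchor.*

(i) *Some representation has this property if and only if $r<2/(d+1)$, or $r=2/(d+1)$ and $b<0$.*

(ii) *Some tight representation has it if and only if $r<1/(d+1)$, or $r=1/(d+1)$ and $b<1/2$.*

*Remark 11.* The lower bounds hold along a subsequence that may depend on the anchor. We have not determined the best iterated logarithmic factors, and for $a=1$ we prove only lower bounds. The proof of Theorem 7 applies to any nonexpansive $T_i$ with fixed point set $H_i$, after replacing $\nabla f_n$ by $s_n(I-L_n)$. It therefore covers the relaxed strict pseudo-contractions of [5] whenever their fixed point sets are half-spaces.

## 4. Examples

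The following rates are consequences of the proofs above; no simulation is used.

*Example 12.* Both experiments in [5] use $\omega_i=2^{-i}$. With these weights, every representation of a smooth body satisfies

$$\limsup_{n\to\infty}\ (\log n)^q\|x_n-x^*\|=\infty\qquad\text{for all }q>\frac2{d-1},$$

for almost every admissible anchor.

It suffices to treat rational $q$. Choose $1/m<s<q/2$. By the Borel–Cantelli lemma, almost every unit vector $\theta$ satisfies $\|\theta_i-\theta\|\ge c\,i^{-s}$ for all $i$, with $c$ depending on $\theta$. Suppose that the error is $O((\log n)^{-q})$. Then the cap in (6) contains only normals of index $i\ge c(\log n)^{q/(2s)}$, and their total weight is $o(\alpha_n)$. This gives the same contradiction as in Theorem 7.

*Example 13.* Let $\Omega$ be the unit disc, $A=I$, $V=0$, and $\alpha_n=1/(20\sqrt n)$. The limit is $x^*=u/\|u\|$ for $\|u\|>1$. Table 1 lists the resulting bounds for almost every such $u$.

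TABLE 1: Rates for the unit disc.

| Class of representations | The error is never $O(\cdot)$ of | Some member attains $O(\cdot)$ of |
|---|---|---|
| Weights $2^{-i}$ | $(\log n)^{-q}$, $q>2$ | not considered |
| Tight | $n^{-1/6}(\log n)^{-1/2}$ | $n^{-1/6}(\log n)^{-1/2}(\log\log n)^{15}$ |
| All | $n^{-1/3}$ | $n^{-1/3}(\log\log n)^{15}$ |

Take the representation that attains the last entry, and slide each half-plane inwards until it touches the disc. The feasible set, the normals, their order, the weights, and the limit are all unchanged. By Theorem 8, the convergence exponent falls from $1/3$ to at most $1/6$.

## References

[1] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[2] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, North-Holland, 2001.

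[3] S. N. He and W. W. Sun, "New hybrid steepest descent algorithms for variational inequalities over the common fixed points set of infinite nonexpansive mappings," *WSEAS Transactions on Mathematics*, vol. 11, pp. 83–92, 2012.

[4] K. Shimoji and W. Takahashi, "Strong convergence to common fixed points of infinite nonexpansive mappings and applications," *Taiwanese Journal of Mathematics*, vol. 5, pp. 387–404, 2001.

[5] P. Duan, "New hybrid steepest descent algorithms for equilibrium problem and infinitely many strict pseudo-contractions in Hilbert spaces," research article.

[6] P. Barros, R. Behling, V. Guigues, and L.-R. Santos, "New operator designs for Halpern iterations with explicit rates under Hölder error bounds," arXiv:2601.14451.

[7] E. Sulaver, "Strong viscosity convergence and weight-dependent rates for countable W-mapping systems," arXiv:2612.42517.

[8] G. Still, "Discretization in semi-infinite programming: the rate of convergence," *Mathematical Programming*, vol. 91, pp. 53–69, 2001.

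[9] L. Carleson, "On mappings, conformal at the boundary," *Journal d'Analyse Mathématique*, vol. 19, pp. 1–13, 1967.

[10] J.-P. Kahane, "Trois notes sur les ensembles parfaits linéaires," *L'Enseignement Mathématique*, vol. 15, pp. 185–192, 1969.

[11] M. J. González and A. Nicolau, "Multiplicative square functions," *Revista Matemática Iberoamericana*, vol. 20, pp. 673–736, 2004.

[12] W. Rudin, *Real and Complex Analysis*, 3rd edition, McGraw-Hill, 1987.

[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
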